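# A Short Proof of the Moving-Target Bounds for ALMA and NORMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kivinen, Smola and Williamson bounded the margin errors and mistakes of two online classifiers, ALMA and NORMA, in terms of the hinge loss and movement of a changing target. We prove all four of their theorems by one short argument, for every $p\ge 2$ and with the original constants. As in Novikoff's proof for the Perceptron, we estimate the length of the weight vector and its inner product with the target. Both algorithms regularise by rescaling, so the combined cost of regularisation and movement depends on the weight vector only through its length. The proof needs only Taylor's theorem, Hölder's inequality and completing a square. It also shows that the mistake bound holds for every margin parameter between the two values originally considered.

## 1 Introduction

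An online linear classifier predicts the label of each instance before seeing it, and then adjusts its weights. When the best classifier changes over time, a long weight vector is a handicap, because many updates are needed to turn it. The version of Gentile's ALMA [2] considered here deals with this by keeping its weights in a ball. NORMA instead shrinks them by a constant factor at every trial.

Kivinen, Smola and Williamson [7] proved a margin error bound and a mistake bound for each algorithm. Following Herbster and Warmuth [5], they measure progress by a Bregman divergence from the target. For ALMA they then use the theorem on Bregman projections. For NORMA they carry out a second, considerably longer analysis, which includes a convex minimisation over $\mathbb R^n$. The Euclidean case of that analysis also appears in [8]. This raises a question: *does a moving target require more than the two classical estimates in Novikoff's proof [10]?*

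We show that it does not. Regularisation and movement add one sum to each of the two estimates. If we combine the estimates before bounding these sums, each trial leaves the single term
$$a\bigl(\delta+\varepsilon(B-a)\bigr).$$
Here $a$ is the length of the weight vector, $\delta$ is the distance moved by the target, $B$ bounds the length of the target, and $\varepsilon$ measures the shrinking. For ALMA the term is at most $B\delta$. For NORMA it is a concave parabola in $a$. The two analyses differ in nothing else.

The ingredients have precedents. The Taylor estimate for $p$-norms is from Grove et al. [4] and Gentile and Littlestone [3]. Telescoping arguments for a fixed target with nonzero hinge loss are standard; see [9, 11]. Novikoff's method was applied to shrinking Euclidean Perceptrons by Cavallanti et al. [1] for moving targets, and by Panagiotakopoulos and Tsampouka [12] for fixed ones. Of these, [1] is closest to our argument, although its algorithm and bounds are different. Cancelling target movement against a penalty term is an idea present in [7] and in the work of Jacobsen and Cutkosky [6]. It is also well known that projection onto a ball is a variable weight decay (see, e.g., [13]). Our contribution is to reduce all the theorems of [7] to the one scalar term above.

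Section 2 fixes the notation, and Section 3 puts the two algorithms into a common form. Section 4 contains the theorem and its complete proof. Section 5 compares the proof with earlier ones.

## 2 Basic Setting

Fix $2\le p<\infty$ and let $1/p+1/q=1$. There are $T\ge1$ trials, and all sums over $t$ run from $1$ to $T$. At trial $t$ the algorithm holds a hypothesis $\boldsymbol w_t\in\mathbb R^n$, with $\boldsymbol w_1=\boldsymbol 0$, and meets an example $(\boldsymbol x_t,y_t)\in\mathbb R^n\times\{-1,+1\}$. We write
$$m_t=y_t\,\boldsymbol w_t\cdot\boldsymbol x_t,\qquad N_\gamma=\bigl|\{\,t \mid m_t\le\gamma\,\}\bigr| .$$
Thus $N_0$ is the number of *mistakes*. For an algorithm with margin parameter $\rho\ge0$, the number of *margin errors* is $N_\rho$. These counts are called $\mathrm{Mist}$ and $\mathrm{ME}_\rho$ in [7].

A moving target is a sequence $\boldsymbol U=(\boldsymbol u_1,\dots,\boldsymbol u_{T+1})$ of vectors in $\mathbb R^n$. Its hinge loss and its step lengths are
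$$\mathrm{Loss}_\mu(\boldsymbol U)=\sum_t\max\{0,\mu-y_t\,\boldsymbol u_t\cdot\boldsymbol x_t\},\qquad \delta_t=\|\boldsymbol u_t-\boldsymbol u_{t+1}\|_q .$$
We use the comparison classes
$$\begin{aligned}
\mathcal U_q(B,D)&=\Bigl\{\boldsymbol U \Bigm| \|\boldsymbol u_t\|_q\le B\text{ for }1\le t\le T+1,\ \ \textstyle\sum_t\delta_t\le D\Bigr\},\\
\mathcal U'_q(B,D_1,D_2)&=\Bigl\{\boldsymbol U\in\mathcal U_q(B,D_1) \Bigm| \textstyle\sum_t\delta_t^2\le D_2\Bigr\}.
\end{aligned}$$

## 3 The Algorithms

Both algorithms store a vector $\boldsymbol\theta_t$, with $\boldsymbol\theta_1=\boldsymbol 0$, and predict with $\boldsymbol w_t=\boldsymbol g(\boldsymbol\theta_t)$, where
$$g_i(\boldsymbol\theta)=\frac{\operatorname{sign}(\theta_i)\,|\theta_i|^{p-1}}{\|\boldsymbol\theta\|_p^{p-2}},\qquad \boldsymbol g(\boldsymbol 0)=\boldsymbol 0 .$$
This is the map $\boldsymbol f^{-1}$ of [7]. Directly from the definition, for all real $c$,
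$$\boldsymbol g(c\boldsymbol\theta)=c\,\boldsymbol g(\boldsymbol\theta),\qquad \boldsymbol g(\boldsymbol\theta)\cdot\boldsymbol\theta=\|\boldsymbol\theta\|_p^2,\qquad\|\boldsymbol g(\boldsymbol\theta)\|_q=\|\boldsymbol\theta\|_p .\tag{1}$$

Let $\sigma_t=1$ if $m_t\le\rho$ and $\sigma_t=0$ otherwise, and put $\boldsymbol z_t=\sigma_ty_t\boldsymbol x_t$. With learning rate $\alpha>0$, the updates are as follows.

**ALMA**, with regularisation parameter $B>0$:
$$\boldsymbol\theta_{t+1}=(\boldsymbol\theta_t+\alpha\boldsymbol z_t)/\beta_t,\qquad\beta_t=\max\{1,\|\boldsymbol\theta_t+\alpha\boldsymbol z_t\|_p/B\}.$$
By (1), this is the same as normalising the hypothesis in the $q$-norm, which is how [7] states the update.

**NORMA**, with weight decay parameter $0\le\lambda<1/\alpha$:
$$\boldsymbol\theta_{t+1}=(1-\alpha\lambda)\boldsymbol\theta_t+\alpha\boldsymbol z_t .$$

Both updates have the form
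$$\boldsymbol\theta_t+\eta\boldsymbol z_t=(1+\varepsilon_t)\,\boldsymbol\theta_{t+1},\qquad\eta>0,\quad\varepsilon_t\ge0 .\tag{2}$$
For ALMA, $\eta=\alpha$ and $\varepsilon_t=\beta_t-1$. For NORMA, $\eta=\alpha/(1-\alpha\lambda)$ and $\varepsilon_t=\eta\lambda$; equivalently, $\alpha=\eta/(1+\eta\lambda)$.

## 4 Worst-Case Mistake Bounds

We treat mistakes and margin errors together, by allowing the threshold $\gamma$ at which errors are counted to differ from the threshold $\rho$ at which the algorithm updates.

For $x,C>0$ and $K\ge0$, let $h(x,K,C)$ be the positive root $r$ of
$$Kr^2+2Cr=Cx .\tag{3}$$
This is the tuning function of [7]: it equals $\sqrt{(C/K)(x+C/K)}-C/K$ for $K>0$, and $x/2$ for $K=0$. Clearly $r\le x/2$.

**Theorem 1.** *Let $X,B>0$, $K\ge0$ and $0\le\gamma<\mu$, and assume $\|\boldsymbol x_t\|_p\le X$ for all $t$. Given $D\ge0$ for* ALMA*, or $D_1,D_2\ge0$ for* NORMA*, put*
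$$\begin{aligned}
\mathcal U&=\mathcal U_q(B,D), & \Delta&=2D &&\text{for ALMA},\\
\mathcal U&=\mathcal U'_q(B,D_1,D_2), & \Delta&=\sqrt{TD_2}+D_1 &&\text{for NORMA},
\end{aligned}$$
*and define*
$$C=\frac{p-1}{4}X^2(B^2+B\Delta),\qquad r=h(\mu-\gamma,K,C),\qquad\eta=\frac{2r}{(p-1)X^2}.$$
*Run* ALMA *with regularisation parameter $B$ and $\alpha=\eta$, or run* NORMA *with $\lambda=\frac1{B\eta}\sqrt{D_2/T}$ and $\alpha=\eta/(1+\eta\lambda)$. If some $\boldsymbol U\in\mathcal U$ has $\mathrm{Loss}_\mu(\boldsymbol U)\le K$, then for every margin parameter $\rho\in[\gamma,\mu-r]$,*
$$N_\gamma\le\frac{C}{r^2}=\frac K{\mu-\gamma}+\frac{2C}{(\mu-\gamma)^2}+2\left(\frac C{(\mu-\gamma)^2}\right)^{1/2}\left(\frac K{\mu-\gamma}+\frac C{(\mu-\gamma)^2}\right)^{1/2}.\tag{4}$$

The choice $\rho=\gamma$ is always allowed, since $r\le(\mu-\gamma)/2$. It gives the margin error bounds, Theorems 1 and 3 of [7]. The choice $\gamma=0$, with $\rho=0$ or $\rho=\mu-r$, gives the mistake bounds, Theorems 2 and 4 of [7].

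(For NORMA, our $\eta$ is called $\alpha'$ in [7]. Theorem 4 there prints the learning rate as $\alpha'/(1-\alpha'\lambda)$, which can be negative or undefined. We read this as a misprint for $\alpha'/(1+\alpha'\lambda)$, the rate in their Theorem 3, from which their Theorem 4 is derived.)

We first need to expand a squared $p$-norm. The following estimate is known [3, 4], and for $p=2$ it is an identity. We prove it so that nothing in the argument rests on a citation.

**Lemma 1.** *For all $\boldsymbol\theta,\boldsymbol z\in\mathbb R^n$,*
$$\|\boldsymbol\theta+\boldsymbol z\|_p^2\le\|\boldsymbol\theta\|_p^2+2\,\boldsymbol g(\boldsymbol\theta)\cdot\boldsymbol z+(p-1)\|\boldsymbol z\|_p^2 .$$

*Proof.* If $\boldsymbol\theta=c\boldsymbol z$ for some real $c$, the claim follows from (1) and $(c+1)^2\le c^2+2c+p-1$. Otherwise $\boldsymbol v=\boldsymbol\theta+s\boldsymbol z$ is nonzero for all real $s$. Then $\varphi(s)=(\sum_i|v_i|^p)^{2/p}$ is twice continuously differentiable, with $\varphi'(0)=2\,\boldsymbol g(\boldsymbol\theta)\cdot\boldsymbol z$. The outer function $x\mapsto x^{2/p}$ is concave, so the chain rule and Hölder's inequality give
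$$\varphi''(s)\le2(p-1)\,\|\boldsymbol v\|_p^{2-p}\sum_i|v_i|^{p-2}z_i^2\le2(p-1)\|\boldsymbol z\|_p^2 .$$
Now apply Taylor's theorem on $[0,1]$. ∎

The next lemma is Novikoff's argument applied to (2).

**Lemma 2.** *Assume (2), and suppose that $\|\boldsymbol x_t\|_p\le X$ and $\|\boldsymbol u_t\|_q\le B$ for all $t$, and $\mathrm{Loss}_\mu(\boldsymbol U)\le K$. Write $r=\eta(p-1)X^2/2$ and $a_t=\|\boldsymbol\theta_t\|_p$. Then*
$$\sum_t\sigma_t(\mu-r-m_t)\le K+\frac1\eta\Bigl(\frac{B^2}2+\sum_tc_t\Bigr),\qquad\text{where }\ c_t=a_{t+1}\bigl(\delta_t+\varepsilon_t(B-a_{t+1})\bigr).$$

*Proof.* First take the squared norm of (2). By Lemma 1,
$$(1+2\varepsilon_t)\,a_{t+1}^2\le\|\boldsymbol\theta_t+\eta\boldsymbol z_t\|_p^2\le a_t^2+2\eta\sigma_t(m_t+r).$$
Since $a_1=0$, summing gives
$$\tfrac12a_{T+1}^2+\sum_t\varepsilon_ta_{t+1}^2\le\eta\sum_t\sigma_t(m_t+r).\tag{5}$$

Next take the inner product of (2) with $\boldsymbol u_t$:
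$$\eta\,\boldsymbol u_t\cdot\boldsymbol z_t=(\boldsymbol u_{t+1}\cdot\boldsymbol\theta_{t+1}-\boldsymbol u_t\cdot\boldsymbol\theta_t)+(\boldsymbol u_t-\boldsymbol u_{t+1}+\varepsilon_t\boldsymbol u_t)\cdot\boldsymbol\theta_{t+1}.$$
The definition of the hinge loss gives $\sum_t\boldsymbol u_t\cdot\boldsymbol z_t\ge\mu\sum_t\sigma_t-K$. Summing and using Hölder's inequality, we get
$$\eta\Bigl(\mu\sum_t\sigma_t-K\Bigr)\le Ba_{T+1}+\sum_t(\delta_t+\varepsilon_tB)\,a_{t+1}.\tag{6}$$

The claim follows by adding (5) and (6) and using $Ba_{T+1}-a_{T+1}^2/2\le B^2/2$. ∎

*Proof of Theorem 1.* We first show that $\sum_tc_t\le B\Delta/2$.

For ALMA we have $a_{t+1}\le B$, with equality whenever $\varepsilon_t>0$. Hence $c_t=a_{t+1}\delta_t\le B\delta_t$, and $\sum_tc_t\le BD$.

For NORMA, every $\varepsilon_t$ equals $\varepsilon=\sqrt{D_2/T}/B$. If $D_2=0$, then $\varepsilon$ and all the $\delta_t$ vanish, and so do the $c_t$. Otherwise, completing the square in $c_t=(\delta_t+\varepsilon B)a_{t+1}-\varepsilon a_{t+1}^2$ gives
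$$\sum_tc_t\le\sum_t\frac{(\delta_t+\varepsilon B)^2}{4\varepsilon}\le\frac{D_2}{4\varepsilon}+\frac{BD_1}2+\frac{T\varepsilon B^2}4=\frac B2\Bigl(\sqrt{TD_2}+D_1\Bigr).$$

For both algorithms, Lemma 2 and (3) now yield
$$\sum_t\sigma_t(\mu-r-m_t)\le K+\frac{B^2+B\Delta}{2\eta}=K+\frac Cr=(\mu-\gamma-r)\frac C{r^2}.\tag{7}$$
Every term on the left is nonnegative, because $\sigma_t=1$ implies $m_t\le\rho\le\mu-r$. A trial with $m_t\le\gamma$ has $\sigma_t=1$ and contributes at least $\mu-\gamma-r>0$. Therefore $N_\gamma\le C/r^2$.

Finally, put $x=\mu-\gamma$. Equation (3) gives $C/r^2=(K+2C/r)/x$ and, by the quadratic formula, $C/r=\bigl(C+\sqrt{C^2+xKC}\bigr)/x$. Together these give the equality in (4). ∎

To interpret the result, consider separable data, so that $K=0$. With $\gamma=0$ we have $r=\mu/2$, and both algorithms make at most $(p-1)X^2(B^2+B\Delta)/\mu^2$ mistakes for every $\rho\in[0,\mu/2]$. For $p=2$ and a fixed target this is Novikoff's bound. For $p=2$ the whole proof is also valid in any real Hilbert space, so it covers the kernel versions of the algorithms.

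## 5 Comparison with Earlier Proofs

The divergence used in [7] equals $\frac12a_t^2-\boldsymbol u_t\cdot\boldsymbol\theta_t+\frac12\|\boldsymbol u_t\|_q^2$, so it contains both quantities that we track. The gain from keeping them apart is that rescaling acts on each of them just by multiplication. This removes several steps.

- **The two progress decompositions.** In [7] the change in divergence is split into three parts and estimated once for each algorithm. Here (5) and (6) serve for both.
- **The projection theorem.** For ALMA, [7] identifies normalisation as a Bregman projection and invokes the generalised Pythagorean inequality. We use only the equation $\varepsilon_t(B-a_{t+1})=0$.
- **The weight decay calculation.** For NORMA, [7] computes the effect of decay through divergence identities, and then minimises the resulting function on $\mathbb R^n$ by solving for a zero of its gradient. We use $(1+\varepsilon)^2\ge1+2\varepsilon$ and the maximum of a parabola.
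- **The separate tunings.** Inequality (7) is a regrouping of inequalities (6) and (15) of [7]. There, margin errors and mistakes at positive margin are extracted by different arguments, each followed by a calculus lemma. In the form (7), one count handles both, as well as the intermediate margins.

Later techniques give short proofs of some related statements. Zinkevich's argument [14] applies to the Euclidean case of ALMA, where the original proof is already short. Cavallanti et al. [1] treat a Euclidean algorithm that shrinks only on mistakes, and they need a separate bound on the length of the weight vector at each update. Our proof needs no such bound for NORMA, because the sum retained on the left of (5) absorbs the lengths that appear in (6).

NORMA can also be viewed as composite mirror descent, to which the general lemma of Jacobsen and Cutkosky [6] applies. That lemma is itself proved with Bregman divergences. Applied directly, it replaces $c_t$ by the larger quantity $\delta_ta_{t+1}+\varepsilon(B^2-a_{t+1}^2)/2$, which leads to $\Delta=2\sqrt{TD_2}$. This is weaker than the bound of [7] whenever $D_1<\sqrt{TD_2}$, whereas Theorem 1 recovers that bound exactly.

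## References

[1] G. Cavallanti, N. Cesa-Bianchi and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69:143–167, 2007.

[2] C. Gentile. A new approximate maximal margin classification algorithm. *Journal of Machine Learning Research*, 2:213–242, 2001.

[3] C. Gentile and N. Littlestone. The robustness of the p-norm algorithms. In *Proc. COLT 1999*, pages 1–11.

[4] A. J. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43(3):173–210, 2001.

[5] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

[6] A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. In *Proc. COLT 2022*. arXiv:2203.00444.

[7] J. Kivinen, A. J. Smola and R. C. Williamson. Large margin classification for moving targets. In *Proc. ALT 2002*, Springer LNAI 2533, pages 113–127.

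[8] J. Kivinen, A. J. Smola and R. C. Williamson. Online learning with kernels. *IEEE Transactions on Signal Processing*, 52(8):2165–2176, 2004.

[9] M. Mohri and A. Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208, 2013.

[10] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

[11] F. Orabona, K. Crammer and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99:411–435, 2015. arXiv:1304.2994.

[12] C. Panagiotakopoulos and P. Tsampouka. The role of weight shrinking in large margin perceptron learning. arXiv:1205.4698, 2012.

[13] J. Yuan, H. Zhang, J. Zou, T. Li, W. Zhou, T. He and W. Chen. HyperTransfer: Understanding the equivalence between base optimizer and Hyperball. arXiv:2609.07017, 2026, Appendix G.

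[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. ICML 2003*, pages 928–936.
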